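# Proportional Positional Knapsack Problem: algorithms with exponent 3/2 and conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Positional Knapsack Problem (PKP) when the value of every item equals its size. This case is the positional counterpart of Subset Sum and is known to be NP-hard. For $n$ items with integer sizes and capacity $L$, we give a randomized exact algorithm running in time $\tilde O(n+L^{3/2})$ and a randomized Fully Polynomial-Time Approximation Scheme (FPTAS) running in time $\tilde O(n+\varepsilon^{-3/2})$. The scheme never exceeds the capacity; under this requirement, the known exponents for Subset Sum are close to 2. We also show that a scheme with running time $\tilde O((n+1/\varepsilon)^c)$ solves the decision version of $(\min,+)$-convolution on arrays of $\ell$ polynomially bounded integers in time $\ell^{4c/3+o(1)}$. Thus, the exponent $3/2$ corresponds to quadratic-time convolution. Finally, under the Strong Exponential Time Hypothesis, neither the exponent of $L$ nor that of $1/\varepsilon$ can be smaller than 1.

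*Keywords:* Approximation Algorithms; Fine-Grained Complexity; FPTAS

## 1. Introduction

An advertisement earns more when it is closer to the top of a banner. Pedrosa, da Silva and Schouery [19] modeled this effect by the Positional Knapsack Problem (PKP), a variant of the Binary Knapsack Problem (KP). If all advertisers pay the same price per unit of space, then values are proportional to sizes. Without the positional effect, this is the Subset Sum Problem. With it, the problem is still NP-hard [12, 19]. We ask whether the positional effect makes Subset Sum harder or easier to approximate.

Formally, an instance of *proportional PKP* has an integer capacity $L$ and items $I=\{1,\dots,n\}$ with positive integer sizes $s_i$. A solution is a set $X\subseteq I$ of total size at most $L$, packed in some order. Item $i$ gains $s_i(L-h_i)$, where $h_i$ is the total size packed before it, and the total gain is to be maximized. Write $s(X)=\sum_{i\in X}s_i$ and $q(X)=\sum_{i\in X}s_i^2$. As observed in [12], the total gain does not depend on the order, and it equals
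$$\tfrac12\left(L^2+q(X)-(L-s(X))^2\right). \tag{1}$$

Pedrosa et al. [19] gave a pseudo-polynomial algorithm for PKP with arbitrary values, and an FPTAS with running time $O(n^3\log^2(nLV_{max})/\varepsilon^2)$, where $V_{max}$ is the largest value. Their full version [12] has the same bound for the FPTAS. Standard techniques improve on these bounds. Dynamic programming over the total size takes time $O(nL)$, and the negated gain is a half-product, a kind of function for which $O(n^2/\varepsilon)$-time schemes are known [13].

KP has schemes running in time $\tilde O(n+\varepsilon^{-2})$ [8, 18], and Bringmann and Nakos [6] showed that approximating Subset Sum is subquadratically equivalent to $(\min,+)$-convolution. Truly subquadratic convolution was obtained only recently, by Alman and Vassilevska Williams [2]. Chen et al. [9] transfer such improvements to KP; the convolution exponent they quote, due to Zhou, is $1.961$. They reach the exponent $3/2$ for KP only when the capacity may be exceeded.

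The term $q(X)$ is what separates (1) from Subset Sum. For example, take $L=12$ and sizes $9,4,4,4$. The three small items fill the knapsack and gain $96$, whereas the large item alone gains $108$. This term also gives the problem a geometric structure, because all the points $(s_i,s_i^2)$ lie on a parabola. We use its curvature to avoid most transitions of a dynamic program.

**Theorem 1.** *Proportional PKP can be solved exactly in time $\tilde O(n+L^{3/2})$, and within a factor $1-\varepsilon$ in time $\tilde O(n+\varepsilon^{-3/2})$. Both algorithms are randomized. They always return a feasible solution and succeed with probability at least $0.99$.*

The algorithms use no fast convolution routine. Our second result explains the exponent of the FPTAS. In *Convolution Testing*, one is given three integer arrays $a,b,c$ of length $\ell$, with entries of absolute value $\ell^{O(1)}$. The task is to decide whether $a[i]+b[j]+c[i+j]\le0$ for some $i,j$.

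**Theorem 2.** *If proportional PKP has an approximation scheme with running time $\tilde O((n+1/\varepsilon)^c)$, where $c\ge1$, then Convolution Testing can be solved in time $\ell^{4c/3+o(1)}$. The resulting algorithm is randomized if the scheme is.*

A $T(\ell)$-time algorithm for Convolution Testing gives an $\tilde O(\ell\,T(\sqrt\ell))$-time algorithm for $(\min,+)$-convolution [11]. Hence, any exponent below $3/2$ would yield truly subquadratic convolution, and a near-linear scheme would yield the convolution exponent $5/3$. We do not claim that $3/2$ is optimal: in view of [2], Theorem 2 leaves room for a small improvement. Our last result rests on the Strong Exponential Time Hypothesis (SETH) [15] and also covers exact algorithms.

**Theorem 3.** *Assume SETH for randomized algorithms, and let $\delta>0$. Proportional PKP has no exact algorithm with running time $2^{o(n)}L^{1-\delta}$ and no approximation scheme with running time $2^{o(n)}(1/\varepsilon)^{1-\delta}$.*

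The reduction in [12] adds to every number a constant of the order of the squared target. Padding of that kind alone would give the exponent $1/2$ in Theorem 3. We avoid this loss by using groups of items whose sum of squares is constant.

## 2. Preliminaries

We use a word RAM whose words hold $n$, $L$ and $\lceil1/\varepsilon\rceil$. The notation $\tilde O$ hides factors polylogarithmic in its argument. We assume that $s_i\le L$ for all $i$ and that $s(I)>L$, since otherwise we discard the oversized items or pack everything. Some feasible set then has size at least $L/2$, so the optimal gain is at least $3L^2/8$ by (1).

For $s(X)\le C$, the *slack* of $X$ is $C-s(X)$, and we define
$$F_C(X)=q(X)-(C-s(X))^2 .$$
A set is *optimal for $(U,C)$* if it maximizes $F_C$ among the subsets of $U$ of size at most $C$. By (1), we seek an optimal set for $(I,L)$.

**Lemma 1.** *Let the items of $U$ have size at most $2\sigma$, let $X\subseteq U$, and let $s(X)\le C\le C'\le s(U)$. Extend $X$ to a maximal set $X'\subseteq U$ with $s(X')\le C'$. Then $C'-s(X')\le2\sigma$ and $F_{C'}(X')\ge F_C(X)-4\sigma(C'-C)$.*

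*Proof.* Let $z=C-s(X)$ and $z'=C'-s(X')$. Either some item does not fit, or $X'=U$ and $z'=0$. In both cases, $z'\le2\sigma$. Since $z'-z\le C'-C$, we have $z'^2-z^2\le2z'(z'-z)\le4\sigma(C'-C)$. Also, $q(X')\ge q(X)$. ∎

Adding an item that fits increases $F_C$, so optimal sets are maximal. Under the assumptions of Lemma 1, their slack is therefore at most $2\sigma$. The next lemma is a greedy exchange argument in the spirit of Jin [17].

**Lemma 2.** *Let the items of $U$ have size at most $2\sigma$, and call those of size greater than $\sigma$ large. Let $X$ be optimal for $(U,C)$, where $C\le\min(M,s(U))$ and $M\ge\sigma$. Let $H$ consist of the $\lfloor M/\sigma\rfloor$ largest large items, or of all of them if there are fewer, and let $\theta$ be the smallest size in $H$. The set $Y$ of large items in $X\setminus H$ satisfies $\sum_{i\in Y}(\theta-s_i)\le20\sigma$.*

*Proof.* Assume $Y\neq\emptyset$. Then $X$ has at most $\lfloor M/\sigma\rfloor=|H|$ large items, so $|H\setminus X|\ge|Y|$ and $s(H\setminus X)\ge s(Y)$. A maximal $Y'\subseteq H\setminus X$ with $s(Y')\le s(Y)$ thus has $s(Y')\ge s(Y)-2\sigma$. Replacing $Y$ by $Y'$ leaves slack at most $4\sigma$. By optimality,
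$$q(Y)\ge q(Y')-16\sigma^2\ge\theta(s(Y)-2\sigma)-16\sigma^2\ge\theta s(Y)-20\sigma^2 .$$
Hence $\sum_{i\in Y}s_i(\theta-s_i)\le20\sigma^2$, and each $s_i$ in this sum exceeds $\sigma$. ∎

A point $(x,y)$ *dominates* $(x',y')$ if $x\le x'$ and $y\ge y'$. We call $y$ the *height* of the point. A *staircase* is a finite set in which no point dominates another, and $\mathrm{PF}(A)$ denotes the staircase of undominated points of $A$.

Computing $\mathrm{PF}(A+B)$ for arbitrary staircases is at least as hard as $(\min,+)$-convolution [14]. We show that it can be done faster when $B$ lies near a multiple of the curve
$$\pi(s)=\left(s,\ \frac{s^2+4\sigma s}{8\sigma}\right),\qquad \sigma\le s\le2\sigma,$$
whose slope is between $3/4$ and $1$. Coarse grids and recursive pruning were used for related convolutions in [5, 7]. The counting step below is a discrete form of Córdoba's argument for the planar Kakeya problem [10].

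**Lemma 3.** *Let $A,B\subseteq[0,R]^2$, with $R\ge2$, be staircases with $O(1)$ points in every unit square. Suppose that $B=\{b_j:j\in J\}$, where $J\subseteq[\sigma,2\sigma]$, and that for some $\alpha>0$, $w\ge0$ and $K\ge1$:*

1. *$\|b_j-\alpha\pi(j)\|_\infty\le2$ for every $j\in J$;*
2. *$J$ lies in an interval of length $w$;*
3. *every interval of length $\ell$ contains at most $\ell/K+2$ elements of $J$.*

*Then $\mathrm{PF}(A+B)$, with a pair of summands for each point, can be computed in time $O\big(R\sqrt{1+\alpha w+\sigma/K}\,\log^2R\big)$.*

*Proof.* For a power of two $r$, let $A_r=\{\lfloor a/r\rfloor:a\in A\}\subseteq\mathbb Z^2$ be the set of grid cells of side $r$ met by $A$, and define $B_r$ likewise. Both are chains in the coordinatewise order.

*The algorithm.* Start with the least power of two $r>R$, where the only pair of cells is the only *candidate*. At each level, discard a candidate $(a,b)$ if the sum of some candidate dominates $a+b+(-2,2)$. This is done by sorting. The candidates at level $r/2$ are the pairs of nonempty subcells of the surviving pairs, at most 16 for each survivor. At level $r=1$, list the $O(1)$ actual sums of each surviving pair and return the undominated ones.

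The actual sums of a pair $(a,b)$ lie in $r(a+b+[0,2)^2)$. Hence all sums of a discarded pair are strictly dominated by a point of $A+B$, and the output is correct.

*The number of survivors.* Fix a level $r$. Each line $x+y=\text{const}$ contains at most two distinct sums of surviving pairs, so there are $O(R/r)$ such sums. By the Cauchy–Schwarz inequality, the number of survivors is $O(\sqrt{\mathcal E R/r})$, where
$$\mathcal E=\sum_{a,a'\in A_r}\rho(a'-a),\qquad \rho(d)=|\{(b,b')\in B_r^2:b-b'=d\}| .$$

Put $\beta=\alpha/r$, and label each cell $b\in B_r$ by the index $j$ of one of its points. Then $\|b-\beta\pi(j)\|_\infty\le3$. If cells with labels $j,j'$ have difference $d=(d_x,d_y)$, then
$$\|d-\beta(j-j')(1,\mu)\|_\infty\le6,\qquad\text{where }\mu=\frac{j+j'+4\sigma}{8\sigma}\in[3/4,1].$$
Let $u=\|d\|_1$. It follows that $u\le2\beta|j-j'|+12\le2\alpha w+12$.

Suppose that $u\ge48$. Then $|d_x|\ge u/2-12\ge u/4$ and $|d_y-\mu d_x|\le12$, so $|\mu-d_y/d_x|\le48/u$. Thus $d$ confines $j+j'$ to an interval of length $O(\sigma/u)$. It also confines $j-j'$ to an interval of length $12/\beta$. Consequently, $j$ lies in the union of two intervals determined by $d$, of lengths $O(\sigma/u)$ and $6/\beta$. The first contains $O(1+\sigma/(uK))$ labels. The cells with labels in the second are within distance $O(1)$ of one another, so there are $O(1)$ of them. Since $b$ and $d$ determine $b'$,
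$$\rho(d)=O\left(1+\frac{\sigma}{(u+1)K}\right).$$
This also holds for $u<48$, because $|J|\le\sigma/K+2$.

As $A_r$ is a chain, it has $O(R/r)$ cells, and each of them has at most two others at any given $\ell_1$-distance. Summing over $u\le\min(2\alpha w+12,2R)$ gives $\mathcal E=O((R/r)(1+\alpha w+\sigma/K)\log R)$. So level $r$ has $O\big((R/r)\sqrt{(1+\alpha w+\sigma/K)\log R}\big)$ survivors. Adding the sorting costs over all levels proves the bound. ∎

## 3. Pseudo-polynomial time algorithm

We denote the capacity by $M$ and assume $M\ge4$. In this section, $M=L$. In Section 4, we reuse the definitions with scaled, rational sizes.

### 3.1. Tables and stages

Fix an optimal solution $X^*$. For a power of two $\sigma$, let $U_\sigma$ be the set of items of size at most $\sigma$, and put
$$X_\sigma=X^*\cap U_\sigma,\qquad C_\sigma=M-s(X^*\setminus U_\sigma),\qquad P_\sigma=F_{C_\sigma}(X_\sigma).$$
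The set $X_\sigma$ is optimal for $(U_\sigma,C_\sigma)$, since replacing it by a better set would improve $X^*$.

A *record* is a pair $(C,P)$ with $0\le C\le M$, together with a *witness* $X$ satisfying $s(X)\le C$ and $F_C(X)\ge P$. Witnesses are stored implicitly, as pointers to the operations that produced them. A *table for $\sigma$* is a list of $O(M)$ records with witnesses in $U_\sigma$. It has *error $e$* if either $C_\sigma>s(U_\sigma)$, or it contains a record with
$$\lfloor C_\sigma\rfloor\le C\le C_\sigma\qquad\text{and}\qquad P\ge P_\sigma-e .$$
For $\sigma\ge M$, we have $C_\sigma=M<s(I)$. The best record with $C=M$ then has a witness whose value of $F_M$ is within $e$ of the optimum.

Let $\sigma_0$ be the least power of two with $\sigma_0\ge\sqrt M$. For $\sigma=\sigma_0,2\sigma_0,\dots$ with $\sigma<M$, *stage $\sigma$* turns a table for $\sigma$ into a table for $2\sigma$. The items of $U_{2\sigma}\setminus U_\sigma$ are *new*. During the stage, we represent a record $(C,P)$ by the point
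$$\left(C,\ \frac{P+4\sigma C}{8\sigma}\right).$$
Adding a set $Y$ of new items translates this point by $\pi(Y)=\sum_{i\in Y}\pi(s_i)$. We always discard points with $x>M$, and we always keep the record $(0,0)$ of the empty set. Since $P\le2\sigma C$, all staircases lie in $[0,M]^2$. A stage has three steps.

1. Form a staircase $A$ from the table for $\sigma$, the record $(0,0)$, and the records $(s(U_\sigma)+z,\ q(U_\sigma)-z^2)$ for $z=0,1,\dots,2\sigma$, whose witness is $U_\sigma$.
2. Update $A$ by adding new items, as described in Section 3.2.
3. Output the records of $A$. For each integer $0\le g\le\min(M,s(U_{2\sigma}))$, also output the point $(g,y)$, where $y$ is the largest height of a point of $A$ with $x\le g$.

The points created in Step 3 have witnesses by Lemma 1, because moving a point to the right by $d$ decreases $P$ by exactly $4\sigma d$.

When analyzing the error of a stage, we assume $C_{2\sigma}\le s(U_{2\sigma})$, as there is nothing to prove otherwise. Let $a^*$ be the point of $(C_\sigma,P_\sigma)$, and let $Y^*$ be the set of new items in $X^*$. The point of $(C_{2\sigma},P_{2\sigma})$ is then $a^*+\pi(Y^*)$. We say that $A$ *covers* a point $a$ *with loss $\eta$* if some point of $A$ dominates $a-(0,\eta)$.

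**Lemma 4.** *If the table for $\sigma$ has error $e$, then after Step 1 the staircase covers $a^*$ with loss $e/(8\sigma)+1/2$. For integer sizes, the term $1/2$ can be omitted. If after Step 2 the staircase covers $a^*+\pi(Y^*)$ with loss $\eta$, then the new table has error $8\sigma\eta$.*

*Proof.* If $C_\sigma\le s(U_\sigma)$, use the record guaranteed by the table. Otherwise, $X_\sigma=U_\sigma$. Its slack $z^*$ equals that of $X_{2\sigma}$, so $z^*\le2\sigma$ by Lemma 1, and we use the record with $z=\lfloor z^*\rfloor$. In both cases, $P\ge P_\sigma-e$ and $C_\sigma-1<C\le C_\sigma$, with $C=C_\sigma$ for integer sizes. This proves the claims about Step 1.

For the last claim, let $(x,y)$ be the covering point and let $g=\lfloor C_{2\sigma}\rfloor$. Take this point if $x\ge g$, and take the point created at $g$ otherwise. Its record satisfies $g\le C\le C_{2\sigma}$ and $P+4\sigma C\ge P_{2\sigma}+4\sigma C_{2\sigma}-8\sigma\eta$. Thus $P\ge P_{2\sigma}-8\sigma\eta$. ∎

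### 3.2. Adding the new items

With integer sizes, the points of a staircase have distinct integer abscissas, so there are at most $M+1$ of them. Define $H$ and $\theta$ as in Lemma 2 with $U=U_{2\sigma}$. We add each $i\in H$ by setting $A\leftarrow\mathrm{PF}(A\cup(A+\pi(s_i)))$. Since $|H|\le M/\sigma\le\sqrt M$, this takes time $\tilde O(M^{3/2})$.

The other new items are divided into *classes* $w=1,2,4,\dots,\sigma$. Item $i$ belongs to the least $w$ with $\theta-s_i\le w$. The set $Y^*$ contains at most
$$k_w=\min(M/\sigma,\ 40\sigma/w)$$
items of class $w$. The first bound holds because new items are larger than $\sigma$. The second follows from Lemma 2 for $w\ge2$, and from $M/\sigma\le\sigma$ for $w=1$.

Within a class, the items with $\lfloor s_i\rfloor=j$ form the *bucket* with label $j$. Here these items are identical, and we group them in the usual binary way. A bucket of $2^p-1+p'$ items, with $0\le p'<2^p$, is split into *blocks* of $1,2,\dots,2^{p-1}$ items and one further block for each nonzero binary digit of $p'$. Any number of items from the bucket can be obtained as a union of blocks, so we may regard $Y^*\setminus H$ as such a union. We call its blocks *used*.

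The *order* of a block is its cardinality $m$. We divide the blocks of class $w$ and order $m$ into two *families*, each having at most one block per bucket. A family has at most $K=\lfloor k_w/m\rfloor$ used blocks, and we ignore it if $K=0$. This leaves $O(\log^2M)$ families, each satisfying
$$Km\le M/\sigma\le\sigma\qquad\text{and}\qquad Kmw\le40\sigma. \tag{2}$$

We process the families one after another, using the two-level color coding of Bringmann [4]. The first level is modified so that it also spreads out the labels. Let $t$ be a sufficiently large constant multiple of $\lceil\log M\rceil$.

- Choose independent uniform shifts $\tau_0,\tau_1,\ldots\in\mathbb Z_K$. Put the block with label $j$ in *layer* $(j+\tau_{\lfloor j/K\rfloor})\bmod K$.
- Process the $K$ layers in sequence. For each layer, run $t$ independent trials starting from the current $A$, and replace $A$ by the undominated points of all their results.
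- In a trial, color the blocks of the layer independently and uniformly with $t^2$ colors. For each color in turn, set $A\leftarrow\mathrm{PF}(A\cup(A+B))$, where $B$ is the set of points $\pi(Y)$ for blocks $Y$ of that color.

No witness receives a block twice, so all records remain valid.

**Lemma 5.** *A family with $n'$ items is processed in time $\tilde O(n'+M^{3/2})$. With probability at least $1-M^{-10}$, every layer has a trial in which its used blocks get distinct colors.*

*Proof.* A layer receives at most one label from each run $\{aK,\dots,aK+K-1\}$. Its number of used blocks is therefore a sum of independent indicators, one per run, with total mean at most 1. This number is at least $t$ with probability at most $1/t!$. If it is smaller than $t$, each trial separates the used blocks with probability at least $1/2$. So the failure probability is at most $K(1/t!+2^{-t})\le M^{-10}$.

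The same observation gives condition 3 of Lemma 3. The labels of a class lie in an interval of length $2w$, and the block with label $j$ has the point $m\pi(j)$. We apply Lemma 3 with $\alpha=m$ and $R=M$. By (2), $1+2mw+\sigma/K=O(\sigma/K)$, so one color takes time $\tilde O(M\sqrt{\sigma/K})$. There are $Kt^3$ colors over all layers and trials. They take time $\tilde O(M\sqrt{K\sigma})$, which is $\tilde O(M^{3/2})$ by (2). Building the sets $B$ takes time $O(n')$ up to logarithmic factors. ∎

*Proof of Theorem 1, exact algorithm.* The set $U_{\sigma_0}$ has $O(\sqrt M)$ distinct sizes, so binary grouping turns it into $O(\sqrt M\log n)$ blocks. Start with the records $(C,-C^2)$ for $C=0,\dots,M$, and add these blocks by the usual dynamic program. This gives a table for $\sigma_0$ with error 0 in time $\tilde O(n+M^{3/2})$.

There are $O(\log^3M)$ families over all stages, and the event of Lemma 5 holds for all of them with probability at least $0.99$. In that case, Step 2 can add all items of $Y^*\cap H$ and all used blocks, so it covers $a^*+\pi(Y^*)$ without further loss. By Lemma 4, every table has error 0. We recover the final witness by following pointers, with at most one $O(n)$-time greedy extension per stage. The total time is $\tilde O(n+M^{3/2})$. ∎

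## 4. FPTAS

Choose an integer $M\ge4$ and multiply all sizes by $M/L$, so that the capacity becomes $M$. Sizes are never rounded, which keeps every witness feasible. We round heights down instead, and lowering a point does not invalidate its witness. The algorithm of Section 3 changes in three places.

*The first table.* Sort $U_{\sigma_0}$ by non-increasing size. For each integer $0\le g\le\min(M,s(U_{\sigma_0}))$, store the record $(g,F_g(X))$, where $X$ is the longest prefix of size at most $g$.

To bound the error, suppose $C_{\sigma_0}\le s(U_{\sigma_0})$ and take $g=\lfloor C_{\sigma_0}\rfloor$. The prefix has slack at most $\sigma_0$. Let $\lambda\le\sigma_0$ be the size of the first item outside it, or 0 if there is none. The prefix maximizes $q(\cdot)-\lambda s(\cdot)$ over subsets of $U_{\sigma_0}$, so $q(X_{\sigma_0})\le q(X)+\sigma_0(\sigma_0+1)$. The table therefore has error $O(\sigma_0^2)=O(M)$.

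*The items of $H$.* Before adding them, round the heights of the points of $A$ and of the points $\pi(s_i)$ down to integers. The loss is at most $1+M/\sigma$.

*The blocks.* The items of a bucket may now have different sizes. Sort each bucket by non-decreasing size. For $m=1,2,4,\dots$, its block of order $m$ consists of the items with ranks in $[m,2m)$. The *options* of a block are its nonempty prefixes, and a family consists of all blocks of one class and one order.

In each bucket, replace the items of $Y^*$ by the same number of smallest items. This does not increase the total size. Since $\pi$ has slope at most 1, it lowers the height of $\pi(Y^*)$ by at most $|Y^*|\le M/\sigma$. Outside $H$, the new set is a union of options, at most one per block. If it uses a block of order $m$, then it has at least $m$ items from that bucket. Hence a family still has at most $K=\lfloor k_w/m\rfloor$ used blocks, and (2) still holds.

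Before processing a family of order $m$, round the heights of $A$ and of the points of all its options down to multiples of $m$. Sums of these points need no further rounding. The loss for the family is thus at most $(K+1)m\le2M/\sigma$. Layers, trials and colors are chosen as before. For one color, let $B_i$ be the staircase of the rounded points of its options with exactly $i$ items. The update is
$$A\leftarrow\mathrm{PF}\Big(A\cup\bigcup_{i=1}^m\mathrm{PF}(A+B_i)\Big).$$

**Lemma 6.** *Lemma 5 also holds for the modified procedure.*

*Proof.* The probability bound is unchanged. To compute $\mathrm{PF}(A+B_i)$, divide both coordinates by $m$. Each staircase then has distinct integer heights, and an option with label $j$ lies within distance $(i+m)/m\le2$ of $(i/m)\pi(j)$. Lemma 3 applies with $R=M/m\ge\sigma\ge2$ and $\alpha=i/m\le1$. By (2), it takes time $\tilde O((M/m)\sqrt{\sigma/K})$, and it returns $O(M/m)$ points. Summing over $i\le m$, one color again takes time $\tilde O(M\sqrt{\sigma/K})$. The family has $n'$ options, whose points are obtained from prefix sums. ∎

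*Proof of Theorem 1, approximation scheme.* After rounding, all staircases have distinct integer heights, and hence $O(M)$ points. By Lemma 6, the total time is $\tilde O(n+M^{3/2})$.

With probability at least $0.99$, all families are processed successfully. Step 2 of stage $\sigma$ then adds a loss of $O((M/\sigma)\log^2M)$. By Lemma 4, each stage increases the error of the table by $O(M\log^2M)$, so the final error is $O(M\log^3M)$. The optimal gain of the scaled instance is at least $3M^2/8$. By (1), it suffices to take $M$ to be a sufficiently large constant multiple of $\lceil\varepsilon^{-1}\log^3(2/\varepsilon)\rceil$. ∎

## 5. Lower bounds

As in the NP-hardness proof of [12, 19], our items have nearly equal sizes. Item $i$ has size $Z+o_i$, where the rational *offset* $o_i$ satisfies $|o_i|\le\Omega$. The capacity is $L=rZ+T$, with $|T|\le r\Omega$. We scale all sizes to integers at the end. Define the *score* $\Phi=F_L(X)-rZ^2-2ZT$ and the *deficit* $D=T-\sum_{i\in X}o_i$ of a set $X$. By (1), the gain is $\Phi/2$ plus a constant.

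**Lemma 7.** *Let $Z\ge10r\Omega$. Every feasible set has at most $r$ items, and those with fewer have negative score. A set $X$ of $r$ items is feasible if and only if $D\ge0$, and then*
$$\Phi=\sum_{i\in X}o_i^2-2ZD-D^2 .$$

*Proof.* Any $r+1$ items have total size at least $(r+1)(Z-\Omega)>L$. With fewer than $r$ items, $\Phi\le(r-1)(Z+\Omega)^2-rZ^2+2rZ\Omega\le-Z^2+5rZ\Omega<0$. With $r$ items, the slack is $D$, and the formula follows by expanding the squares. ∎

A set $E$ of integers is *$\lambda$-average-free* if, for every $\lambda'\le\lambda$, the equation $e_1+\dots+e_{\lambda'}=\lambda'e_0$ has only solutions with $e_0=\dots=e_{\lambda'}$ in $E$. We use Behrend's construction [3] in the form given in [1]. For $\lambda\ge2$, $m\ge1$ and $0<\eta<1$, it produces a $\lambda$-average-free set of $m$ integers in $[0,p]$, where $p\le\lambda^{O(1/\eta)}m^{1+\eta}$, in time polynomial in $p$.

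Elements of $E$ will serve as digits in base $\beta=2\lambda p+1$. If $\mu_0,\dots,\mu_t$ are integers of absolute value at most $\lambda p$ and $\mu_t\ne0$, then
$$\Big|\sum_{i\le t}\mu_i\beta^i\Big|\ge\beta^t/2. \tag{3}$$

### 5.1. Reduction from Convolution Testing

We place $N$ instances of length $N$ on $N$ short arcs of the parabola. Array entries go into the low-order digits of the sizes, as in [6]. Two additional items make all arcs equally attractive.

*Proof of Theorem 2.* Choose an even $N=\Theta(\ell^{2/3})$ with $\lceil2\ell/N\rceil^2\le N$, and cut $a$ and $b$ into pieces of length $N/2$. Each pair of pieces, with the relevant part of $c$ and padding by large entries, is an instance of length $N$. It suffices to decide whether any of these at most $N$ instances is positive. Let $V=N^{O(1)}$ be an integer bounding their entries in absolute value. Asymptotic notation below refers to $N\to\infty$.

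*Construction.* Apply Behrend's construction with $\lambda=5$, $m=\lceil2^{\sqrt{\log N}}\rceil$ and $\eta=(\log N)^{-1/4}$. Then $\beta=m^{1+o(1)}=N^{o(1)}$ and $\beta\to\infty$. Name the instances by distinct numbers $h$ having $d=\lceil\log_mN\rceil$ digits in base $\beta$, all from $E$. The names are smaller than $W=\beta^d$, and $N\le W\le N^{1+o(1)}$. Set
$$u=\beta^2W,\qquad Z=\beta^2u,\qquad g=\frac1{300N},\qquad r=5,\qquad T=7u,\qquad\Omega=6u.$$
For $0\le h\le W$, let $\varphi(h)<\psi(h)$ be the two numbers $\frac12\big(7u-3h\pm\sqrt{9u^2+42uh-15h^2}\big)$. Then
$$3h+\varphi(h)+\psi(h)=7u,\qquad3h^2+\varphi(h)^2+\psi(h)^2=29u^2. \tag{4}$$
Moreover, $\varphi(0)=2u$, $\psi(0)=5u$, $\varphi'=-5+O(\beta^{-2})$ and $\psi'=2+O(\beta^{-2})$.

For the instance named $h$, create two items with offsets $\varphi(h)$ and $\psi(h)$, rounded to multiples of $g$ so that their sum is preserved. Also create $3N$ *data items* with offsets $h+g\xi$, where $\xi$ ranges over
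$$2N+i+\frac{a[i]}{12V},\qquad6N+j+\frac{b[j]}{12V},\qquad-8N-k+\frac{c[k]}{12V}\qquad(0\le i,j,k<N),$$
and $a,b,c$ now denote the arrays of this instance. Note that $|g\xi|\le0.03$.

*Analysis.* By Lemma 7, we need only consider feasible sets of five items. If such a set has $n_1$ items of type $\varphi$ and $n_2$ of type $\psi$, then $D=(7-2n_1-5n_2)u+O(W)$. Unless $n_1=n_2=1$, this gives $D\ge u/2$ and $\Phi\le180u^2-Zu<0$. So consider three data items from instances $h_1,h_2,h_3$, together with the items $\varphi(h_4)$ and $\psi(h_5)$. Let $\Delta=\max_i h_i-\min_i h_i$.

Suppose first that $\Delta\ge1$, and let $\Lambda=h_1+h_2+h_3+2h_5-5h_4$. Let $t$ be the highest position at which the five names do not all agree. Then $\Delta<\beta^{t+1}$. Since $E$ is 5-average-free, (3) shows that the integer $\Lambda$ satisfies $|\Lambda|\ge\max(1,\Delta/(2\beta))$. Compare the five offsets with those in (4) for $h=h_1$. Each differs by $O(\Delta)$, and the estimates of the derivatives give
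$$|D+\Lambda|\le0.1+O(\Delta/\beta^2)\le|\Lambda|/2.$$
Hence $D\ge\Delta/(4\beta)$, and
$$\Phi\le29u^2+O(u\Delta)-\frac{Z\Delta}{2\beta}\le29u^2-\frac{Z}{4\beta}\le29u^2-Zg .$$

Suppose now that all five names equal $h$. By (4), $D=-g(\xi_1+\xi_2+\xi_3)$ and
$$\Phi=29u^2-2(Z+h)D+O(1+ug),$$
where $h=o(Z)$ and $1+ug=o(Zg)$. The terms of $\xi_1+\xi_2+\xi_3$ that involve array entries total at most $1/4$ in absolute value. The remaining terms are integers. They sum to zero exactly when there is one data item of each kind and $k=i+j$, because any other choice of three numbers from $\{2N,6N,-8N\}$ has a sum of absolute value at least $4N$.

If the integer terms sum to zero, then feasibility means $a[i]+b[j]+c[i+j]\le0$, and $D\le g/4$. Otherwise, feasibility forces $D\ge3g/4$.

Thus the best score is at least $29u^2-0.6Zg$ if some instance is positive, and at most $29u^2-Zg$ otherwise. All gains are $O(Z^2)$, so an approximation with $\varepsilon=\Theta(g/Z)=N^{-2-o(1)}$ distinguishes the two cases. There are $O(N^2)$ items, and multiplying by $12V/g$ makes their sizes polynomially bounded integers. The total time is $N^{2c+o(1)}=\ell^{4c/3+o(1)}$. ∎

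### 5.2. Reduction from Satisfiability

We encode assignments by average-free digits, following Abboud et al. [1]. The new step is to represent each choice by two items whose offsets move on a circle, so that their sum carries information while their sum of squares stays fixed.

*Proof of Theorem 3.* SETH states that there is no $\delta'>0$ such that, for every $k$, $k$-SAT on $\nu$ variables can be solved in time $O(2^{(1-\delta')\nu})$. Assume $\delta<1$, fix $k$, and let $\eta=\delta/4$. The Sparsification Lemma [15, 16] writes a $k$-CNF formula, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas in which each variable occurs in at most $c=c(k,\eta)$ clauses. Consider one of them. By adding tautologies and increasing $c$ by one, we may assume that every variable occurs.

*Construction.* Let $a$ be a large constant and $b=\lceil\nu/a\rceil$. Divide the variables into *parts* $t=0,\dots,b-1$ of at most $a$ variables, and the clauses into $b$ *groups* of at most $ca$ clauses. Part $t$ shares variables with $d_t$ groups, where $1\le d_t\le ca$. Let $\lambda=3ca+1$, and encode the assignments of each part by distinct elements of a $\lambda$-average-free set of size $2^a$. Set
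$$W=\beta^b,\qquad\Gamma=10\lambda,\qquad Q=\Gamma^{2b},\qquad Z=WQ^4,\qquad r=4b,\qquad\Omega=2\lambda WQ^2 .$$
We choose $a$ large enough that $\log_2(\beta\Gamma^{10})\le(1+2\eta)a$. This is possible because the left side is at most $(1+\eta)a+O(\eta^{-1}\log\lambda)$. From now on, $\lambda$ and $\beta$ are constants and $\nu\to\infty$, so $r=o(Q)$.

There are $2b$ *gadgets*, indexed by $j=1,\dots,2b$. Each has a set of *states* and a coefficient $\kappa_j$.

- The gadget of a group has $\kappa_j=2$. Its states are the assignments to the parts it meets that satisfy its clauses.
- The gadget of part $t$ has $\kappa_j=-(3d_t+1)$. Its states are the assignments to that part.

The *load* of a state is $h=\sum_te_t\beta^t<W$, where the sum is over the parts that the state assigns and $e_t$ is the code of the assignment to part $t$.

Let $u_j=WQ\Gamma^j$. Define $(\varphi_j(h),\psi_j(h))$ as the solution near $(\kappa_ju_j,-u_j)$ of
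$$\varphi_j+\psi_j=(\kappa_j-1)u_j+(1+\kappa_j)h,\qquad\varphi_j^2+\psi_j^2=(\kappa_j^2+1)u_j^2. \tag{5}$$
Since $\kappa_j\ne-1$, the line and the circle meet transversally at $h=0$. As $h/u_j\le1/Q$, the solution exists for $0\le h\le W$, and differentiation gives $(\varphi_j',\psi_j')=(1,\kappa_j)+O(1/Q)$.

For each state of gadget $j$, with load $h$, create a *first item* with offset $\varphi_j(h)$ and a *second item* with offset $\psi_j(h)$. Round these offsets to multiples of $1/Q$, preserving their sum. Finally, set
$$T=\sum_j(\kappa_j-1)u_j,\qquad\Phi_0=\sum_j(\kappa_j^2+1)u_j^2\ge Z .$$

*Satisfiable formulas.* Take both items of the state induced by a satisfying assignment in every gadget. Then $\sum_j(1+\kappa_j)h_j=0$, since the code of part $t$ has total coefficient $3d_t-3d_t$. By (5), $D=0$ and $\Phi\ge\Phi_0-O(r\Omega/Q)\ge\Phi_0-Z/8$.

*Unsatisfiable formulas.* We show that every feasible set has $\Phi\le\Phi_0-Z/4$. By Lemma 7, we may assume that it has $r$ items. Suppose it has $n_j$ first and $n_j'$ second items from gadget $j$, and put $z_j=\kappa_j(n_j-1)-(n_j'-1)$. Then $D=-WQ\sum_jz_j\Gamma^j+O(rW)$. If this sum is nonzero, then $D\ge WQ/2$ and $\Phi\le r\Omega^2-W^2Q^5<0$.

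Assume that the sum is zero. Then there are integer carries $\gamma_j$ with $\gamma_0=\gamma_{2b}=0$ and $z_j=\Gamma\gamma_j-\gamma_{j-1}$. Let $\gamma=\sum_j|\gamma_j|$ and $S=\{j:z_j\ne0\}$, so that $|S|\le2\gamma$. As $\kappa_j\notin\{-1,0,1\}$, the equality $z_j=0$ implies $n_j+n_j'\ge2$, with equality only if $n_j=n_j'=1$. There are $4b$ items in total, so $\sum_{j\in S}(n_j+n_j')\le2|S|$. Therefore,
$$(\Gamma-1)\gamma\le\sum_{j\in S}|z_j|\le\lambda\sum_{j\in S}(n_j+n_j'+2)\le4\lambda|S|\le8\lambda\gamma .$$
This forces $\gamma=0$. Hence the set has exactly one first and one second item from each gadget. Let their loads be $h_j$ and $h_j'$.

Expanding the loads gives $\Lambda=\sum_j(h_j+\kappa_jh_j')=\sum_t\mu_t\beta^t$, where $\mu_t$ is a sum of $3d_t+1$ codes minus $3d_t+1$ times a code. So $|\mu_t|\le\lambda p$, and $\mu_t=0$ exactly when all chosen states that assign part $t$ agree on it. Since the formula is unsatisfiable, there is a largest $t$ with $\mu_t\ne0$. By (3), $|\Lambda|\ge\beta^t/2$.

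The loads $h_j$ and $h_j'$ have the same digits above position $t$. Let $\bar h_j$ be the number obtained from either load by setting its other digits to zero. Then $\sum_j(1+\kappa_j)\bar h_j=0$. By (5), the numbers $\varphi_j(\bar h_j)$ and $\psi_j(\bar h_j)$, taken over all $j$, have sum $T$ and sum of squares $\Phi_0$. The actual loads differ from $\bar h_j$ by less than $\beta^{t+1}$, so
$$|D+\Lambda|=O(r\beta^{t+1}/Q)=o(\beta^t),\qquad\sum o_i^2\le\Phi_0+O(r\Omega\beta^{t+1})=\Phi_0+o(Z\beta^t).$$
Thus $D\ge\beta^t/4$, and Lemma 7 gives $\Phi\le\Phi_0-Z/4$.

*Running time.* The instance has $n=O(\nu)$ items. Its gains are $O(r^2Z^2)$, so an approximation with $1/\varepsilon=O(r^2Z)$ distinguishes the two cases. Multiplying by $Q$ gives integer sizes and capacity $O(rWQ^5)$. By the choice of $a$, both this capacity and $1/\varepsilon$ are at most $2^{(1+2\eta)\nu+o(\nu)}$. Either algorithm in the statement would therefore solve $k$-SAT in time
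$$2^{\eta\nu+(1-\delta)(1+2\eta)\nu+o(\nu)}\le2^{(1-\delta/4)\nu+o(\nu)}$$
for every $k$, contradicting SETH. ∎
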